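# A short proof of convergence for the Bridge algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bridge algorithm of Papavassiliou and Russell approximates a value function to a requested relative or absolute error, using an agnostic learner for an arbitrary hypothesis class. Its published analysis is an outline based on the relative positions of three hyperspheres. This paper gives a short, complete proof of the convergence theorem, keeping the algorithm's lookahead, step size, error constant and number of iterations. One application of Ptolemy's inequality bounds the effect of a step in any direction, and this bound drives both the contraction and the relative error guarantee. A simple alternative to the original error constant follows as a by-product.

## 1 Introduction

A reinforcement learning agent in a large environment cannot store a value for every state, so it fits its estimates with functions from a hypothesis class. Alternating such fits with Bellman backups need not converge, because the fit can undo the contraction supplied by the backup.

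Many guarantees therefore restrict the class. Gordon [1995] treated averagers, Tsitsiklis and Van Roy [1997] treated linear classes, and van der Laan and Kallus [2026] work with closed convex classes. Munos and Szepesvári [2008] allow general classes, but their bounds depend on how well the class approximates the backups of all its members.

Papavassiliou and Russell [1999] changed the algorithm instead. Their Bridge algorithm needs only the ability to find a nearest hypothesis. Its analysis confines the true value function to a hypersphere and splits into two cases according to an angle. For small angles, that hypersphere must be shown to lie inside a second one. For large angles, an error ratio involving a third hypersphere must be bounded over all positions of the true value function. Their paper outlines both arguments without proving them. We know of no other published proof, although we have not seen the report [Papavassiliou and Russell, 1998] that they cite for a PAC extension.

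This paper replaces the containment argument and the optimization over positions by one inequality, valid for every angle, and one expansion of a square. We keep three ideas of Papavassiliou and Russell: the statement of the one-step guarantee (Lemma 2), the threshold angle, and the use of the nearest hypothesis to bound the approximation error from below. None of their lemmas is assumed. The new ingredient is the use of Ptolemy's inequality, which is itself classical (see [Klamkin and Meir, 1982]). Ryu *et al.* [2019] use inversive geometry in a related spirit to obtain contraction factors for other iterations.

Section 2 fixes notation. Section 3 describes the algorithm and proves the theorem. Section 4 derives the alternative constant, and Section 5 considers a tempting shortcut. The Appendix completes the proof by checking the algorithm's original formulas against the properties we use.

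## 2 Definitions

### 2.1 MDP

A fixed policy in a Markov decision process gives a Markov chain $X_1,X_2,\dots$ with rewards $R_k\in[-R_{max},R_{max}]$. Let $\pi$ be a stationary distribution and $\gamma\in(0,1)$ the discount factor. All norms and inner products are those of $L^2(\pi)$. The *true value function* and the *backup operator* are

$$V^*(x)=\mathbf E\Big[\sum_{k\ge1}\gamma^{k-1}R_k\,\Big|\,X_1=x\Big],\qquad TV(x)=\mathbf E[R_1+\gamma V(X_2)\mid X_1=x].$$

We have $TV^*=V^*$. Jensen's inequality and stationarity give $\|TV-TV^*\|\le\gamma\|V-V^*\|$, and hence

$$\|T^jV-V^*\|\le\gamma^j\|V-V^*\|.\tag{1}$$

### 2.2 Function Approximation

The hypothesis class $\mathcal H\subseteq L^2(\pi)$ comes with an *agnostic learning operator*: $\Pi_{\mathcal H}V$ is a point of $\mathcal H$ nearest to $V$, with ties broken arbitrarily. We write

$$V^*_{\mathcal H}=\Pi_{\mathcal H}V^*,\qquad d=\|V^*_{\mathcal H}-V^*\|.$$

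A function $V$ meets the *relative error bound* $\nu$ if $\|V-V^*\|\le\nu d$. It meets the *absolute error bound* $\epsilon_0$ if $\|V-V^*\|\le\epsilon_0$.

## 3 The Bridge Algorithm

We first recall the algorithm of Papavassiliou and Russell. A step has a lookahead $j\ge1$ and a target contraction factor $\alpha\in(0,1)$, which determine

$$\zeta=\gamma^j,\quad \varphi=\arcsin\zeta,\quad \theta_0=\arcsin\alpha-\varphi,\quad \beta=\sin\theta_0,\quad \eta=1-\tan\theta_0\tan\varphi .$$

**BridgeStep**$(V,\alpha,j)$ computes

$$BV=V+\frac{T^jV-V}{1-\zeta},\qquad W=\Pi_{\mathcal H}BV,$$

and returns

$$V_{new}=V+\eta\,P(T^jV-V),\tag{2}$$

where $P$ is orthogonal projection onto the span of $W-V$. Thus $V_{new}$ lies on the *bridge*, the line through $V$ and $W$.

**errBound**$(\alpha,\gamma,j)$ is an explicit constant $\kappa$, given in the Appendix. It is finite exactly when $c_4>c_5$, where

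$$c_4=\frac{\beta}{1-\zeta},\qquad c_5=\frac{2\zeta}{1-\zeta^2}.$$

Only finite values occur in a run, and for these $\theta_0>0$ and $0<\eta<1$. The Appendix checks, by one-variable calculus, that

$$\alpha^2\Big(\frac1{(1-\zeta)^2}-\frac{\sigma^2}{\zeta}\Big)\le\kappa^2(c_4-\sigma)^2\qquad\text{for }0\le\sigma\le c_5.\tag{3}$$

**BridgeValueDet**$(\nu,\epsilon_0,N)$ sets

$$\epsilon_{max}=\frac{2R_{max}}{1-\gamma},\qquad \alpha_{goal}=\frac{\epsilon_0}{\epsilon_{max}},\qquad \alpha_{max}=\alpha_{goal}^{1/N}.$$

It starts from a hypothesis $V_0$, which is returned at once if $\epsilon_0\ge\epsilon_{max}$. Otherwise it takes the smallest $j$ with $\mathrm{errBound}(\alpha_{max},\gamma,j)\le\nu$ (the Appendix shows that one exists). Write $r_n=\alpha_0\cdots\alpha_{n-1}/\alpha_{goal}$. While $r_n>1$, it takes the smallest $\alpha_n\le\alpha_{max}$ with

$$\mathrm{errBound}(\alpha_n,\gamma,j)\le\nu\,\alpha_nr_n\tag{4}$$

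and sets $V_{n+1}=\mathrm{BridgeStep}(V_n,\alpha_n,j)$. Once $r_n\le1$, it returns $V_n$.

Three points in the original pseudocode need to be made explicit.

- The initial hypothesis is understood to satisfy $\|V_0-V^*\|\le\epsilon_{max}$, as the original argument also requires. Any $V_0$ bounded by $R_{max}/(1-\gamma)$ qualifies.
- Condition (4) is written there as an approximate inequality. We impose it exactly, and take $\alpha_n=\alpha_{max}$ if it has no solution. This can happen only in the last iteration, since $\alpha_{max}$ is a solution whenever $\alpha_{max}r_n\ge1$.
- Equation (2) is the projection prescribed in Section 4 of the original paper. The pseudocode agrees with it once a missing square is restored (see the Appendix).

### 3.1 Convergence of the Bridge algorithm

Consider one step with $\kappa<\infty$. If $T^jV=V$, then $V_{new}=V=V^*$ by (1) and (2), and both lemmas below are trivial. Otherwise place the origin at $V$, and measure all lengths, including $d$, in units of $\|T^jV-V\|$. Let

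$$z,\ t,\ b,\ p\qquad\text{denote the points}\qquad V^*,\ T^jV,\ BV,\ V_{new}.$$

Then

$$\|t\|=1,\qquad\|z-t\|\le\zeta\|z\|,\qquad b=\frac{t}{1-\zeta},\qquad p=\eta Pt .$$

Let $\theta\in[0,\pi/2]$ be the angle between $t$ and the bridge, defined by $\cos\theta=\|Pt\|$. This includes the case $W=V$, where $P=0$. Put

$$m=\max\{1,\ \sin\theta/\beta\}.$$

**Lemma 1** $\ \|V_{new}-V^*\|\le m\,\alpha\,\|V-V^*\|.$

The step therefore contracts by $\alpha$ up to the angle $\theta_0$. Beyond that angle, the factor grows at most in proportion to $\sin\theta$.

*Proof.* Ptolemy's inequality states that

$$\|t\|\,\|z-p\|\le\|z\|\,\|t-p\|+\|p\|\,\|z-t\|.$$

It is trivial if one of $z,t,p$ is zero. Otherwise it is the triangle inequality for their images under $y\mapsto y'=y/\|y\|^2$, because $\|y_1'-y_2'\|=\|y_1-y_2\|/(\|y_1\|\|y_2\|)$. In our setting it gives $\|z-p\|\le F(\theta)\|z\|$, where

$$F(\theta)=\|t-p\|+\zeta\|p\|=\sqrt{\sin^2\theta+(1-\eta)^2\cos^2\theta}+\zeta\eta\cos\theta .$$

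Since $(1-\eta)\cos\theta_0=\sin\theta_0\tan\varphi$,

$$F(\theta_0)=\frac{\sin\theta_0}{\cos\varphi}+\sin\varphi\,(\cos\theta_0-\sin\theta_0\tan\varphi)=\sin(\theta_0+\varphi)=\alpha .$$

If $\theta\ge\theta_0$, then $\sin\theta=m\sin\theta_0$ and $\cos\theta\le m\cos\theta_0$, so $F(\theta)\le m\alpha$.

For $\theta\le\theta_0$, write $F=\sqrt{1-\eta(2-\eta)c^2}+\zeta\eta c$ with $c=\cos\theta$. This function is concave on $0\le c\le1$. It equals $1$ at $c=0$ and $\alpha<1$ at $c=\cos\theta_0$, so it is at most $\alpha$ for $c\ge\cos\theta_0$. ∎

**Lemma 2** $\ \|V_{new}-V^*\|\le\max\{\alpha\|V-V^*\|,\ \kappa d\}.$

The idea is that a large angle raises a lower bound on $d$ by at least the factor $m$ lost in Lemma 1.

*Proof.* If $m=1$, this follows from Lemma 1. Otherwise $\sin\theta=m\beta$. Let $\sigma=\|z-b\|$. The distance from $b$ to the bridge is $\|b\|\sin\theta=mc_4$. Since $W$ is on the bridge and is a nearest hypothesis to $BV$,

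$$mc_4\le\|BV-W\|\le\|BV-V^*_{\mathcal H}\|\le\sigma+d.\tag{5}$$

Next, expanding the square of $z-t=\zeta z+(1-\zeta)(z-b)$ gives

$$\zeta\|z\|^2+(1-\zeta)\sigma^2-\zeta(1-\zeta)\|b\|^2=\|z-t\|^2\le\zeta^2\|z\|^2,$$

that is,

$$\|z\|^2+\frac{\sigma^2}{\zeta}\le\frac1{(1-\zeta)^2}.\tag{6}$$

(This is an algebraic form of the hypersphere of Papavassiliou and Russell.) Because $1=\|t\|\le(1+\zeta)\|z\|$, it implies

$$\sigma^2\le\zeta\big[(1-\zeta)^{-2}-(1+\zeta)^{-2}\big]=c_5^2.$$

So (3) applies, and together with (6) it gives $\alpha\|z\|\le\kappa(c_4-\sigma)$. By Lemma 1 and (5),

$$\|z-p\|\le m\alpha\|z\|\le\kappa\,(mc_4-m\sigma)\le\kappa\,(mc_4-\sigma)\le\kappa d.\qquad∎$$

The convergence theorem follows by induction.

**Theorem 1** [Papavassiliou and Russell, 1999] *For any $\nu>1$, $\epsilon_0>0$ and integer $N\ge1$, the algorithm $\mathrm{BridgeValueDet}(\nu,\epsilon_0,N)$ halts within $N$ iterations. Its output $\tilde V$ is a linear combination of at most $N+1$ members of $\mathcal H$, and*

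$$\|\tilde V-V^*\|\le\nu\,\|V^*_{\mathcal H}-V^*\|\qquad\text{or}\qquad\|\tilde V-V^*\|\le\epsilon_0 .$$

*Proof.* The case $\epsilon_0\ge\epsilon_{max}$ is immediate. Otherwise $r_n\le\alpha_{max}^{\,n-N}$, so there are at most $N$ iterations. Each adds one hypothesis to the combination.

Let $M=\max\{\nu d,\epsilon_0\}$. We claim that

$$\|V_n-V^*\|\le\max\{1,r_n\}\,M.$$

For $n=0$ this holds because $r_0\epsilon_0=\epsilon_{max}$. If iteration $n$ is executed, then $r_n>1$, so by induction $\alpha_n\|V_n-V^*\|\le r_{n+1}M$. Also, either (4) holds or $\alpha_n=\alpha_{max}$, so

$$\mathrm{errBound}(\alpha_n,\gamma,j)\,d\le\max\{1,r_{n+1}\}\,\nu d .$$

Lemma 2 now gives the claim for $n+1$. At termination $r_n\le1$, so the error is at most $M$. ∎

**Corollary 1** [Papavassiliou and Russell, 1999] *The single hypothesis $\Pi_{\mathcal H}\tilde V$ meets the relative error bound $2\nu+1$ or the absolute error bound $(2+1/\nu)\epsilon_0$.*

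*Proof.* For every function $U$,

$$\|\Pi_{\mathcal H}U-V^*\|\le\|V^*_{\mathcal H}-U\|+\|U-V^*\|\le d+2\|U-V^*\|.\tag{7}$$

For $U=\tilde V$, the right side is at most $(2+1/\nu)M$. ∎

## 4 Extensions

The formula for errBound entered Lemma 2 only through the inequality $\alpha\|z\|\le\kappa(c_4-\sigma)$. If $\beta^2>\zeta$, then Cauchy–Schwarz and (6) give such an inequality directly:

$$\sqrt{\beta^2-\zeta}\,\|z\|+\sigma\le\beta\sqrt{\|z\|^2+\sigma^2/\zeta}\le c_4 .$$

Hence Lemma 2 also holds with

$$\kappa'=\frac{\alpha}{\sqrt{\beta^2-\gamma^j}},$$

where we set $\kappa'=\infty$ if $\beta^2\le\gamma^j$. Clearly $\kappa'\to1$ as $j\to\infty$. Theorem 1 therefore remains true if the algorithm uses $\kappa'$ in place of errBound, and that version needs none of the calculations in Section A.2.

The examples of Papavassiliou and Russell use $\gamma=.8$, $j=3$ and $\alpha=.99$. There $\kappa\approx4.29$, matching their reported value of $4.3$, while $\kappa'\approx3.24$. For other parameters $\kappa'$ can exceed $\kappa$, and one may use the smaller of the two.

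## 5 Other Approaches

By (1) and (7), the plain update $V_{new}=\Pi_{\mathcal H}T^jV$ satisfies

$$\|V_{new}-V^*\|\le d+2\gamma^j\|V-V^*\|.$$

When $2\gamma^j<\alpha$, this standard estimate yields the conclusion of Lemma 2 with constant $\alpha/(\alpha-2\gamma^j)$. So it is easy to see that some algorithm, with enough lookahead, meets the requested error bounds.

That observation does not prove Theorem 1, which concerns the Bridge iterates at the lookahead selected by errBound. For the parameters above, $2\gamma^j=1.024$, so the estimate guarantees no contraction at all.

## 6 Conclusion

The convergence of Bridge rests on a balance between two effects. When the bridge deviates from the Bellman residual by more than the threshold angle, Ptolemy's inequality shows that the guaranteed contraction worsens by at most a factor $m$. The same deviation raises the lower bound on the approximation error by at least that factor. As in the original theorem, learning and risk evaluation are taken to be exact, and sample complexity is not addressed.

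## References

[Gordon, 1995] G. J. Gordon. Stable function approximation in dynamic programming. In *Proceedings of the Twelfth International Conference on Machine Learning*, 1995.

[Klamkin and Meir, 1982] M. S. Klamkin and A. Meir. Ptolemy's inequality, chordal metric, multiplicative metric. *Pacific Journal of Mathematics*, 101(2), 1982.

[Munos and Szepesvári, 2008] R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9:815–857, 2008.

[Papavassiliou and Russell, 1998] V. Papavassiliou and S. Russell. Convergence of reinforcement learning with PAC function approximators. Technical Report UCB//CSD-98-1005, University of California, Berkeley, 1998.

[Papavassiliou and Russell, 1999] V. A. Papavassiliou and S. Russell. Convergence of reinforcement learning with general function approximators. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 1999.

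[Ryu *et al.*, 2019] E. K. Ryu, R. Hannah, and W. Yin. Scaled relative graph: Nonexpansive operators via 2D Euclidean geometry. arXiv:1902.09788, 2019.

[Tsitsiklis and Van Roy, 1997] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

[van der Laan and Kallus, 2026] L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2026.

## A Detailed Algorithm

Throughout, let $a=\sqrt{1-\alpha^2}$, so that $a=\cos(\theta_0+\varphi)=\cos\theta_0\cos\varphi-\beta\zeta$.

### A.1 BridgeStep

The original definitions are $\beta=\alpha\sqrt{1-\zeta^2}-\zeta a$ and $\eta=a/\sqrt{(1-\beta^2)(1-\zeta^2)}$. They agree with ours by the addition formulas. The original step returns $(1-\rho)V+\rho W$ with

$$\rho=\eta\,\frac{v-w+u}{2u}.$$

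Here $v$ and $w$ are the mean squared errors of $V$ and $W$ against the random $j$-step backup of $V$, and $u=\|V-W\|^2$. The pseudocode omits the square in $u$.

The random backup has conditional mean $T^jV$, and its variance cancels in $v-w$. Thus

$$v-w+u=\|T^jV-V\|^2-\|T^jV-W\|^2+\|V-W\|^2=2\langle T^jV-V,\,W-V\rangle,$$

which gives (2). If $W=V$, the step returns $V$ whatever value is assigned to $\rho$.

### A.2 errBound

Besides $c_4$ and $c_5$, the original definition uses

$$c_1=-\frac{1+a\cos\varphi\,(\beta-\cos\theta_0)}{\zeta},\qquad c_2=\frac{2\sqrt2\,a\beta}{\cos\varphi},\qquad c_3=\frac{\alpha^2}{(1-\zeta)^2}.$$

Write $Q(\sigma)=c_1\sigma^2+c_2\sigma+c_3$, $\ D=c_2+2c_1c_4$ and $s=-(2c_3+c_2c_4)/D$. Then $\kappa=\infty$ if $c_4\le c_5$, and otherwise

$$\kappa^2=\frac{4c_1c_3-c_2^2}{4Q(c_4)}\quad\text{if }s\le c_5,\qquad\qquad \kappa^2=\frac{Q(c_5)}{(c_4-c_5)^2}\quad\text{if }s>c_5 .$$

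Assume $c_4>c_5$, and note that $c_5=2\zeta/\cos^2\varphi$.

*The constant $\kappa^2$ is the maximum of $f(\sigma)=Q(\sigma)/(c_4-\sigma)^2$ on $[0,c_5]$.* We have $-\zeta c_1>a\beta\cos\varphi$, so $-2c_1c_4>4a\beta/\cos\varphi>c_2$. Hence $D<0$ and $s>0$. Since

$$f'(\sigma)=\frac{D(\sigma-s)}{(c_4-\sigma)^3},$$

the maximum is attained at $\min\{s,c_5\}$. If $s>c_5$, its value is $f(c_5)=\kappa^2$. If $s\le c_5$, substitute $c_4-s=2Q(c_4)/D$ to get

$$f(s)=c_1-\frac{D}{c_4-s}+\frac{Q(c_4)}{(c_4-s)^2}=c_1-\frac{D^2}{4Q(c_4)}=\kappa^2 .$$

*Inequality (3) holds.* From $\cos\theta_0\cos\varphi=a+\beta\zeta$ we get

$$-\zeta c_1=\alpha^2+a\beta(\cos\varphi-\zeta)\le\alpha^2+a\beta\cos\varphi.$$

So, for $0\le\sigma\le c_5$,

$$Q(\sigma)-\Big(c_3-\frac{\alpha^2\sigma^2}{\zeta}\Big)\ \ge\ a\beta\sigma\Big(\frac{2\sqrt2}{\cos\varphi}-\frac{\sigma\cos\varphi}{\zeta}\Big)\ \ge\ a\beta\sigma\,\frac{2\sqrt2-2}{\cos\varphi}\ \ge\ 0 .$$

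Together with $Q(\sigma)\le\kappa^2(c_4-\sigma)^2$, this is (3).

*The parameter choices exist.* Fix $\alpha$ and let $j\to\infty$. Then $c_3\to\alpha^2$, $c_4\to\alpha$, $c_5\to0$, and $c_2$ stays bounded. So $\kappa$ is eventually finite, and since $c_1<0$,

$$\kappa^2\le\frac{c_3+c_2c_5}{(c_4-c_5)^2}\to1.$$

Hence some $j$ has $\kappa\le\nu$.

Now fix the chosen $j$. As a function of $\alpha$, the constant $\kappa$ is finite on an interval $(\alpha_-,1)$. It is continuous there, because $\kappa^2=\max f$. It tends to infinity as $\alpha\downarrow\alpha_-$, by (3) at $\sigma=c_5$. So (4) has a smallest solution $\alpha_n\le\alpha_{max}$ whenever it has any.
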